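\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\nlo}{\underline{n}}
\newcommand{\nup}{\overline{n}}
\newcommand{\T}{\mathcal{T}_\eps}
\newcommand{\step}[2]{\medskip\noindent{\bf Step #1:} {\it #2}}

\title{Square-root Arnold tongues in resonate-and-fire neurons\\ near a center}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A resonate-and-fire neuron that is $\eps$-close to a center can fire at the peaks of its own theta oscillation. We ask whether it can also follow an external rhythm. Phase reduction suggests that a drive of size $\eps$ entrains it over a frequency band of width $O(\eps)$. We prove that the band can have width of order $\sqrt\eps$, because the neuron adjusts its frequency by adding or skipping spikes. We assume that each reset advances the oscillation and reduces its amplitude, and we let $\eps\to0$ at each fixed frequency ratio. The firing rate of an entrained neuron is then linear in the drive frequency. Outside explicit transition ranges of the parameters, the edges of the 1:1 Arnold tongue lie at integer multiples of the frequency shift caused by one spike per oscillation. For drive amplitudes $\eps\ll I\ll1$ its width is an explicit multiple of $\sqrt I$ that does not depend on the reset. For neurons that are just short of adding a spike, the tongues of all fractional ratios $p/q$ jump from width $O(\eps)$ to width of order $\sqrt\eps$ along one critical curve. For almost every amplitude above the infimum of this curve and every large $q$, we find tongues with denominator $q$ and compute their width, which is of order $\sqrt\eps/q$.
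\end{abstract}

\section{Introduction}

The spikes of a hippocampal or entorhinal neuron can be timed against two theta oscillations. One is the oscillation of the cell's own membrane potential, and spikes stay close to its peaks \citep{Harvey,Domnisoru}. The other is the rhythm of the surrounding network, relative to which spikes may keep their phase or precess \citep{OKeefe}.

\citet{MBH} proposed a mechanism for the first kind of timing. They took a resonate-and-fire neuron \citep{Izh01} that is $\eps$-close to a linear center, with resets of size $\eps$ in the voltage and $\sqrt\eps$ in the recovery variable. A stable spiking cycle then bifurcates from the orbit of the center that grazes the threshold. Their model contains no network rhythm, so the second kind of timing does not arise in it. To which external rhythms does such a neuron lock?

In this paper we answer the question for a sinusoidal drive, assuming that a reset advances the oscillation and reduces its amplitude. The answer comes from the two scales in the reset. A drive of size $\eps$ shifts the phase directly by only $O(\eps)$ per oscillation. But it is strong enough to change the number of spikes at a peak, and each spike shifts the phase by an amount of order $\sqrt\eps$. Theorem~\ref{th1} locates the resulting 1:1 tongue and shows that its width grows as the square root of the drive amplitude $I$ for $\eps\ll I\ll1$. Theorem~\ref{th2} treats neurons that are just short of adding a spike and finds the amplitude at which each fractional tongue widens to order $\sqrt\eps$. Theorem~\ref{th3} shows that, for any neuron with an unstable focus, each tongue of high enough order reaches this width under a large enough drive of size $\eps$.

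The standard theory of weak forcing is phase reduction, in which the locking range is proportional to $I$ \citep{Adler}. In the standard circle map the tongue with denominator $q$ is thinner still, of width $O(I^q)$ \citep{Arnold}. First-order theories are available for hybrid oscillators \citep{Shirasaka,Saldi} and for coupled resonate-and-fire neurons \citep{Chartrand}. They keep the sequence of resets of the undriven cycle and so exclude the mechanism studied here. At finite amplitude, tongues of resonate-and-fire and related models have been traced numerically from the conditions for individual periodic orbits \citep{Khajeh,Coombes}. Spike adding under periodic input has been analyzed for one-dimensional integrate-and-fire models \citep{Granados}. Unusually robust locking is also known to arise from slow variables \citep{Izh00,Wang} and from circle maps with flat spots \citep{Levi}. We have not found the width laws below in this literature. Our analysis uses the square-root singularity of grazing \citep{Nordmark}, and our map for a single spike is the reduced map of \citet{MBH} in another coordinate.

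\section{Methods}

Our treatment differs from the usual analysis of mode locking in two ways. First, the locking ratio counts oscillations of the membrane potential, and the number of spikes is left free. Second, we do not look for periodic orbits. We construct barriers that the phase difference cannot cross, however irregular the spike pattern is.

\subsection{The driven model and its Arnold tongues}

We add a sinusoidal current to the model of \citet{MBH}:
\begin{gather}
\dot v=\eps m_1v+k_1h+\eps mv^2+\eps A\cos\Omega t,\qquad
\dot h=k_2v+\eps m_2h,\label{flow}\\
v\to v+\eps\bar v,\quad h\to h+\sqrt\eps\,\bar h\qquad\text{if } v=v_{th}.\label{reset}
\end{gather}
Here $v$ is the membrane potential, $h$ is the recovery variable, and each reset is a spike. We assume $k_1,v_{th},A,\Omega>0$ and $k_2,\bar v,\bar h<0$. The constants $m,m_1,m_2$ are arbitrary. Put
\begin{gather*}
\omega=\sqrt{-k_1k_2},\qquad b=\frac{k_1|\bar h|}{\omega v_{th}},\qquad \eta=b\sqrt\eps,\\
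D=\frac{2|\bar v|}{b^2v_{th}},\qquad g_0=\frac{2\pi(m_1+m_2)}{b^2\omega},\qquad a=\frac{2\pi A}{b^2\omega v_{th}}.
\end{gather*}
Throughout the paper we assume
\begin{equation}\label{D}
D>1,
\end{equation}
which says that even a grazing spike reduces the amplitude of the oscillation.

In the variables $x=v/v_{th}$, $y=k_1h/(\omega v_{th})$, $\theta=\Omega t$ and the time $s=\omega t$, the model reads
\begin{equation}\label{scaled}
\begin{gathered}
x'=y+\eta^2\Big(\mu_1x+\mu x^2+\frac a{2\pi}\cos\theta\Big),\qquad y'=-x+\eta^2\mu_2y,\\
(1,y)\to(1-\eta^2D/2,\ y-\eta),
\end{gathered}
\end{equation}
where $\mu_i=m_i/(b^2\omega)$ and $\mu=mv_{th}/(b^2\omega)$. Write $x=r\cos\varphi$, $y=-r\sin\varphi$, with $\varphi$ lifted so that its jumps are small. The grazing cycle is $r=1$. By a {\it solution} we mean one that starts, at any time, in $r<1$.

Let $\rho=p/q>0$ be a reduced fraction. We measure the drive frequency by the {\it detuning} $\delta$, defined by
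\begin{equation}\label{detuning}
\Omega=\rho\,\omega\Big(1+\frac{\eta\delta}{2\pi}\Big).
\end{equation}
An interval of $\delta$ of fixed length is thus a frequency band of width of order $\sqrt\eps$.

A solution is {\it locked} at ratio $\rho$ if it fires infinitely often and, from some time on, $r\ge1/2$ and $\Omega t-\rho\varphi(t)$ is bounded. It then makes $q$ oscillations per $p$ periods of the drive, up to a bounded error. The {\it tongue} $\T(\rho)$ is the set of $\delta$ for which a locked solution exists. We use two terms for its behavior as $\eps\to0$ with $\rho$, $A$ and the other parameters fixed.
\begin{itemize}
\item The tongue {\it covers} $(\alpha,\beta)$ if, for each compact $J\subset(\alpha,\beta)$, all small $\eps$ and all $\delta\in J$, a nonempty open set of initial data gives locked solutions.
\item It {\it has edges} $\alpha<\beta$ if it covers $(\alpha,\beta)$ and lies in $[\alpha-O(\eta),\beta+O(\eta)]$.
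\end{itemize}

The results are expressed through the numbers
$$
e_0=0,\qquad e_{j+1}=\big(1+\sqrt{e_j+D}\,\big)^2
$$
and the two step functions
$$
\nlo(G)=\#\{j\ge0:\ e_j+D<G\},\qquad \nup(G)=\#\{j\ge0:\ e_j\le G\}.
$$
These differ by at most one. Both equal $n$ on the {\it plateau} $P_n$, where
$$
P_0=(-\infty,0),\qquad P_n=(e_{n-1}+D,\ e_n)\quad(n\ge1).
$$
For $n\ge1$ the plateau has length $2\sqrt{e_n}-1$, while the gaps between plateaus all have length $D$. Since $1\le\sqrt{e_{j+1}}-\sqrt{e_j}\le1+D/(2j)$ for $j\ge1$,
\begin{equation}\label{sqrt}
\nlo(G),\ \nup(G)=\sqrt G+O(\log(2+G)),\qquad G\ge0,
\end{equation}
with a constant that depends only on $D$.

\subsection{Entrainment near the natural frequency}

\begin{theorem}\label{th1}
Assume (\ref{D}).

{\rm(a)} At any ratio $\rho$, a locked solution fires on average $\delta+O(\eta)$ spikes per oscillation. All its spikes occur within phase $O(\eta)$ of the peaks $\varphi\in2\pi\mathbb Z$.

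{\rm(b)} The tongue $\T(1)$ covers $\big(\nup(g_0-a),\,\nlo(g_0+a)\big)$ and lies in
$$
\big[\nlo(g_0-a)-O(\eta),\ \nup(g_0+a)+O(\eta)\big].
$$
In particular, let $g_0-a\in P_{n_-}$ and $g_0+a\in P_{n_+}$. If $n_-<n_+$, the tongue has edges $n_-$ and $n_+$. If $n_-=n_+$, its width in $\Omega$ is $O(\eps)$.

{\rm(c)} Let both $\eps$ and the amplitude $I=\eps A$ vary, and put
$$
W=\sqrt{\frac{\omega I}{2\pi v_{th}}}.
$$
For each $\sigma\in(0,1/2)$ there is $c>0$ such that the following holds whenever $I<c$ and $\eps<cI$. A nonempty open set of initial data is locked at ratio $1$ if $(\Omega-\omega)/W\in[\sigma,1-\sigma]$. No solution is locked at ratio $1$ if $(\Omega-\omega)/W\notin[-\sigma,1+\sigma]$.
\end{theorem}

The proof rests on three lemmas, which are proved in the Appendix. We call
$$
E=(r^2-1)/\eta^2
$$
the {\it energy}. The $k$th {\it crest} is the time interval on which $|\varphi-2\pi k|\le\sqrt\eta$. Let $E_k$ and $z_k$ be the energies at its beginning and end, and let $N_k$ be the number of spikes in it. Let $\theta_k$ be the phase of the drive at the preceding trough $\varphi=(2k-1)\pi$.

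In the limit, a spike acts on the energy by
$$
S(E)=(\sqrt E-1)^2-D\ \le\ E-(D-1),\qquad E\ge0.
$$
A whole crest is described by the closed set
$$
\mathcal B=\big\{(E,N,z):\ N\in\{0,1,\dots\},\ \ S^j(E)\ge0\text{ for }0\le j<N,\ \ z=S^N(E)\le0\big\},
$$
which allows both outcomes of a grazing spike. The function $S$ is negative on $[0,e_1)$, increases on $[1,\infty)$, and maps $e_{j+1}$ to $e_j$. Hence, with $e_{-1}=-\infty$, the points of $\mathcal B$ satisfy
\begin{equation}\label{B}
e_{N-1}\le E\le e_N,\qquad \min(E,-D)\le z\le\min(E,0),\qquad z\ge-D\ \text{ if }N\ge1.
\end{equation}
In particular,
\begin{equation}\label{count}
G-D\le E\le G\quad\Longrightarrow\quad \nlo(G)\le N\le\nup(G).
\end{equation}
The energy gained between two crests will be
$$
G(\theta)=g_0-a\,\Gamma(\rho)\cos\theta,\qquad \Gamma(\rho)=\frac{2\rho\sin\pi\rho}{\pi(1-\rho^2)},\quad\Gamma(1)=1.
$$

\begin{lemma}\label{turn}
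For small $\eps$, every solution exists for all later times, has $E\le O(1)$, and fires only within phase $O(\eta)$ of $2\pi\mathbb Z$. As long as $r\ge1/2$, we have $N_k=O(1)$, $z_k\le o(1)$, $E_k-z_{k-1}=O(1)$, and
\begin{equation}\label{time}
\theta_{k+1}-\theta_k=\frac\Omega\omega\big(2\pi-\eta N_k+O(\eta^2)\big).
\end{equation}
These estimates are uniform in $\Omega$ and in the solution. Uniformly for $\delta$ and $z_{k-1}$ in bounded sets,
\begin{equation}\label{limit}
E_k=z_{k-1}+G(\theta_k)+o(1),\qquad \operatorname{dist}\big((E_k,N_k,z_k),\mathcal B\big)=o(1).
\end{equation}
\end{lemma}

Put $\psi_k=\theta_k-2\pi\rho k$. For bounded $\delta$, formula (\ref{time}) becomes
\begin{equation}\label{phase}
\psi_{k+1}=\psi_k+\rho\eta\,(\delta-N_k)+O(\eta^2).
\end{equation}
The phase difference $\psi_k$ is therefore slow, and we first study the energy with it held fixed.

A {\it frozen orbit} at $\psi$ is a bounded sequence $(E_k,N_k,z_k)\in\mathcal B$, $k\in\mathbb Z$, such that
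$$
E_k=z_{k-1}+G(\theta_k),\qquad \theta_k=\psi+2\pi\rho k.
$$
A number $R$ is an {\it upper rate} at $\psi$ if there is a positive multiple $K$ of $q$ such that $N_1+\dots+N_K\le RK$ for every frozen orbit at $\psi$. A {\it lower rate} is defined by the opposite inequality. Let $\bar G(\psi)$ be the mean of $G(\theta_k)$ over $q$ consecutive indices. It equals $g_0$ if $q\ge2$.

\begin{lemma}\label{barrier}
{\rm(a)} Let $\psi_-<\psi_+$ and $\bar G>0$ on $[\psi_-,\psi_+]$. If $\alpha$ is an upper rate at $\psi_-$ and $\beta$ is a lower rate at $\psi_+$, then $\T(\rho)$ covers $(\alpha,\beta)$. If $\bar G>0$ everywhere, the order of $\psi_\pm$ is irrelevant, and for the same $\eps$ and $\delta$ every solution that fires at least once is locked.

{\rm(b)} Let $\bar G>0$ everywhere. If $\alpha$ is a lower rate and $\beta$ is an upper rate at every $\psi$, then $\T(\rho)\subset[\alpha-O(\eta),\beta+O(\eta)]$.
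\end{lemma}

The last lemma replaces Lemma~\ref{turn} when the number of spikes per crest is unbounded.

\begin{lemma}\label{long}
Let $a\to\infty$ and $\xi=\eta\sqrt a\to0$. Redefine the energy as $(r^2-1)/\xi^2$ and the crests by $|\varphi-2\pi k|\le\sqrt\xi$. Then every solution exists for all later times and has $E\le O(1)$. As long as $r\ge1/2$, we have $E_k-z_{k-1}=O(1)$ and
$$
z_k=\min(E_k,0)+o(1),\qquad
\theta_{k+1}-\theta_k=\frac\Omega\omega\Big(2\pi-\xi\sqrt{\max(E_k,0)}+o(\xi)\Big),
$$
uniformly in $\Omega$ and in the solution. Uniformly for $(\Omega-\omega)/\xi$ and $z_{k-1}$ in bounded sets, $E_k=z_{k-1}-\cos\theta_k+o(1)$.
\end{lemma}

\noindent{\bf Proof of Theorem~\ref{th1}.}

\step{1}{The firing rate.}
For a locked solution the long-time mean of (\ref{time}) is $2\pi\rho$. Since $N_k=O(1)$, this forces $\delta=O(1)$. Summing (\ref{phase}) now gives
\begin{equation}\label{rate}
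\limsup_{K\to\infty}\Big|\frac{N_1+\dots+N_K}K-\delta\Big|=O(\eta).
\end{equation}
Together with Lemma~\ref{turn}, this proves (a).

\step{2}{Rates of frozen orbits.}
By (\ref{B}), a frozen orbit satisfies
$$
\inf_k z_k\ge\min\big(\inf_k z_k+\min_kG(\theta_k),\,-D\big).
$$
Therefore
\begin{equation}\label{floor}
-D\le z_k\le0\quad\text{for all }k,\qquad\text{if all the gains }G(\theta_k)\text{ are positive.}
\end{equation}
For $\rho=1$ the gain is the constant $G(\psi)=g_0-a\cos\psi$. Where it is positive, (\ref{count}) shows that $\nlo(G(\psi))$ is a lower rate and $\nup(G(\psi))$ is an upper rate. If $g_0>a$, part (b) follows from Lemma~\ref{barrier} with $\psi_-=0$ and $\psi_+=\pi$.

\step{3}{The case $g_0\le a$.}
For the covering statement we may assume $g_0+a>0$. Take a small $\zeta>0$ and choose $\psi_-\in(0,\pi)$ with $G(\psi_-)=\zeta$. Each spike costs at least $D-1$ in energy, so by (\ref{floor}) frozen orbits at $\psi_-$ satisfy
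$$
(D-1)(N_1+\dots+N_K)\le K\zeta+D.
$$
Hence $2\zeta/(D-1)$ is an upper rate at $\psi_-$. As $\zeta$ is arbitrary, Lemma~\ref{barrier}(a) with $\psi_+=\pi$ shows that the tongue covers $(0,\nlo(g_0+a))$.

For the outer bound, consider a late crest of a locked solution with $N_k\ge1$. Then $E_k\ge-o(1)$, so $z_{k-1}$ is bounded. Now (\ref{limit}) and (\ref{B}) give $e_{N_k-1}\le g_0+a+o(1)$. For small $\eps$ we obtain $0\le N_k\le\nup(g_0+a)$ at all late crests. Since $\nlo(g_0-a)=0$, formula (\ref{rate}) completes the proof of (b).

\step{4}{The square-root law.}
We use Lemma~\ref{long}. Note that $W=\omega\xi/(2\pi)$, and put $\Delta=(\Omega-\omega)/W$. As in Step 1, locking forces $\Delta=O(1)$, and for bounded $\Delta$
$$
\psi_{k+1}=\psi_k+\xi\Big(\Delta-\sqrt{\max(E_k,0)}+o(1)\Big).
$$
If $E_k>0$, then $z_{k-1}$ is bounded and $E_k\le1+o(1)$. So locking requires $-o(1)\le\Delta\le1+o(1)$.

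Conversely, let $\Delta\in[\sigma,1-\sigma]$, and define $\psi_-\in(\pi/2,\pi)$ by $-\cos\psi_-=\sigma^2/4$. Take a solution with $z_0>-\sigma^2/8$ and $\psi_1\in(\psi_-,\pi)$. An open set of initial data has these properties. As long as $\psi_k$ stays in a small fixed neighborhood of $[\psi_-,\pi]$, induction gives $E_k>0$ and $z_k=o(1)$. For $k\ge2$ we then have
$$
\psi_{k+1}=\psi_k+\xi\big(\Delta-\sqrt{-\cos\psi_k}+o(1)\big).
$$
The steps have size $O(\xi)$ and are positive near $\psi_-$ and negative near $\pi$. So $\psi_k$ never leaves the neighborhood, every crest contains a spike, and the solution is locked. \qed

\begin{remark}
For $\bar h<0$, the hypotheses of Theorem~1 of \citet{MBH} read $D<g_0<D+3$ in our notation. Under (\ref{D}) this interval lies in $P_1$. Our proofs do not use that theorem.
\end{remark}

\subsection{Entrainment at fractional frequency ratios}

When $q\ge2$, the drive supplies no energy on average. It still decides which crests reach the threshold, and this is enough to widen the tongue. We first consider neurons near the upper end of a plateau.

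\begin{theorem}\label{th2}
Fix $D>1$ and $n\ge1$, and put $\lambda=\prod_{j=1}^n(1-e_j^{-1/2})$. Let $g_0=e_n-\kappa$, where $\kappa>0$ is sufficiently small. There are $c>0$ and a smooth function
$$
a_c(\rho)=\frac{|1-\lambda e^{2\pi i\rho}|}{(1-\lambda)\,|\Gamma(\rho)|}\,\kappa\,\big(1+O(\kappa)\big)
$$
of non-integer $\rho>0$ with the following properties for reduced fractions $\rho=p/q$, $q\ge2$.

{\rm(a)} If $a<a_c(\rho)$, then $\T(\rho)\subset[n-O(\eta),n+O(\eta)]$, so its width in $\Omega$ is $O(\eps)$.

{\rm(b)} If $a_c(\rho)<a<(1+c/q^2)\,a_c(\rho)$, then $\T(\rho)$ covers $(n,n+\gamma)$ for some $\gamma>0$ and lies in $[n-O(\eta),n+1/q+O(\eta)]$. Its width in $\Omega$ is thus of exact order $\sqrt\eps$.

{\rm(c)} For almost every $a>\inf a_c$ there are $q_0$ and $\rho_0$, with $a_c(\rho_0)=a$ and $a_c'(\rho_0)\ne0$, such that the following holds. If
\begin{equation}\label{near}
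q\ge q_0,\qquad|\rho-\rho_0|<(\log q)^{-3},\qquad a_c(\rho)<a,
\end{equation}
then $\T(\rho)$ has edges $n+j/q$ and $n+(j+1)/q$ for some integer $j\ge0$. Its width in $\Omega$ is therefore
$$
\frac{\rho\,\omega b}{2\pi}\cdot\frac{\sqrt\eps}{q}\,\big(1+o(1)\big)\qquad\text{as }\eps\to0.
$$
As $q\to\infty$, there are $q^{1-o(1)}$ reduced fractions with denominator $q$ that satisfy (\ref{near}).
\end{theorem}

\noindent{\bf Proof of Theorem~\ref{th2}.}
Put $g=a|\Gamma(\rho)|$. After a shift of $\theta$ by $\pi$ if necessary, $G(\theta)=e_n-\kappa-g\cos\theta$. Only the range $0\le g\le5\kappa/(1-\lambda)$ will be needed. In Steps 1--4 the constants $C$ and the $O(\cdot)$ terms in $\kappa$ depend only on $D$ and $n$.

\step{1}{An invariant graph for $n$ spikes per crest.}
Let $F(u)=S^n(e_n+u)$ on $U=[-D-1,1]$. We have $0<S'<1$ on $(1,\infty)$. By induction,
$$
S^j(e_n+u)\ge e_{n-j}-D-1\ge2\sqrt D>1\qquad(0\le j<n,\ u\in U).
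$$
Thus $F$ is smooth, $F(0)=0$, $F'(0)=\lambda$, and $0<F'\le\Lambda$ on $U$ for some $\Lambda<1$. By the contraction principle, the equation
\begin{equation}\label{graph}
f(\theta)=F\big(f(\theta-2\pi\rho)\big)-\kappa-g\cos\theta
\end{equation}
has a unique $2\pi$-periodic solution with $|f|\le1$, and $f=O(\kappa)$. This holds for all real $\rho$.

The solution is smooth in $(\theta,g,\rho)$. Indeed, each derivative of the successive approximations obeys a linear recursion with coefficient at most $\Lambda$. Its forcing involves only derivatives of lower order, or of the same order with fewer differentiations in $\rho$. By induction, each derivative is bounded uniformly along the approximations.

Let $w$ be the sinusoid that solves $w(\theta)=\lambda w(\theta-2\pi\rho)-\cos\theta$. Then $\max w=|1-\lambda e^{2\pi i\rho}|^{-1}\ge1/2$. Differentiating (\ref{graph}) and using $F'(f)=\lambda+O(\kappa)$, we get
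\begin{equation}\label{derivs}
f_g=w+O(\kappa),\qquad f_\theta=g\,(w'+O(\kappa)),\qquad f_{\theta\theta}=-g\,(w+O(\kappa)).
\end{equation}
At $g=0$ we have $f=-\kappa/(1-\lambda)+O(\kappa^2)$.

\step{2}{The critical amplitude.}
By (\ref{derivs}), for $g>0$ the function $f$ has exactly two critical points on the circle. They are nondegenerate and lie within $O(\kappa)$ of those of $w$. So $\max f$ is smooth in $(g,\rho)$ and $\partial_g\max f=\max w+O(\kappa)$. It follows that $\max f$ changes sign at a single value
$$
g_c(\rho)=\frac{\kappa\,(1+O(\kappa))}{(1-\lambda)\max w},
$$
which is smooth in $\rho$. We set $a_c=g_c/|\Gamma|$, so that $g/g_c=a/a_c$.

Let $g_c<g\le2g_c$. Then $f=gw-g_c\max w+O(\kappa^2)$, so $\{f\ge0\}$ is an arc on which $w\ge1/5$. On this arc (\ref{derivs}) gives $f_g\ge1/6$ and $f_{\theta\theta}\le-g/6$. For $\nu\ge0$ let $2\pi\ell_\nu$ be the length of $\{f>\nu\}$, and put $\ell=\ell_0$. Then
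\begin{equation}\label{arc}
\ell\le C\sqrt{g/g_c-1},\qquad \ell-\ell_\nu\le C\sqrt{\nu/\kappa},\qquad \partial_g\ell\ge1/C.
\end{equation}
The first two bounds follow from the concavity estimate and $\max f\le C(g-g_c)$. The third holds because each endpoint moves outward with speed $f_g/|f_\theta|$.

\step{3}{Comparing frozen orbits with the graph.}
Take a frozen orbit and put $u_k=E_k-e_n$. By (\ref{floor}), $u_k\in U$. Since $e_n+U\subset(e_{n-1},e_{n+1})$, we have $N_k\in\{n,n+1\}$, with $N_k=n$ if $u_k<0$ and $N_k=n+1$ if $u_k>0$.

An extra spike lowers the energy, so $z_k\le F(u_k)$. The differences $d_k=f(\theta_k)-u_k$ therefore satisfy
$$
d_{k+1}\ge F(f(\theta_k))-F(u_k),\qquad\text{with equality if }N_k=n.
$$
This gives $\inf d_k\ge\Lambda\min(\inf d_k,0)$. Hence $0\le d_k\le D+2$, and $d_{k+1}\le\Lambda d_k$ whenever $N_k=n$. We obtain two rules.
\begin{itemize}
\item[(i)] If $f(\theta_k)<0$, then $N_k=n$.
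\item[(ii)] If the $i$ crests before crest $k$ have $n$ spikes each and $f(\theta_k)>(D+2)\Lambda^i$, then $N_k=n+1$.
\end{itemize}

\step{4}{Opening of a tongue.}
If $a<a_c$, rule (i) gives $N_k\equiv n$, and Lemma~\ref{barrier}(b) proves (a).

In case (b), (\ref{arc}) gives $\ell<1/q$ if $c$ is small. The phases $\theta_1,\dots,\theta_q$ are equally spaced on the circle, so at most one lies in $\{f\ge0\}$. Thus $n$ is a lower rate and $n+1/q$ is an upper rate at every $\psi$. For some $\psi_-$ none of the phases lies in the arc, and $n$ is an upper rate there.

Let $\psi_+$ be the maximum point of $f$, and let $K$ be a multiple of $q$ with $(D+2)\Lambda^{K-1}<\max f$. By (ii), at least one of $N_1,\dots,N_K$ equals $n+1$. So $n+1/K$ is a lower rate at $\psi_+$, and Lemma~\ref{barrier} proves (b).

\step{5}{A criterion for exact edges.}
Let $g_c<g\le2g_c$. Write $\|\cdot\|$ for the distance to the nearest integer. Let $\tau$ be the least positive integer with $\|\tau\rho\|\le\ell$, and put $\nu=(D+2)\Lambda^{\tau-1}$. Visits of $\theta_k$ to $\{f\ge0\}$ are at least $\tau$ crests apart. By (i) and (ii), $N_k=n+1$ whenever $f(\theta_k)>\nu$. Suppose that
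\begin{equation}\label{criterion}
j<q\ell_\nu\le q\ell<j+1\qquad\text{for an integer }j.
\end{equation}

The arc $\{f\ge0\}$ then contains at most $j+1$ of the phases $\theta_1,\dots,\theta_q$. The mean of this count over $\psi$ is $q\ell$, so for some $\psi_-$ it is at most $j$. In the same way, $\{f>\nu\}$ always contains at least $j$ of the phases, and at least $j+1$ for some $\psi_+$. By both parts of Lemma~\ref{barrier}, the tongue has edges $n+j/q$ and $n+(j+1)/q$.

\step{6}{Verifying (\ref{criterion}) for almost every amplitude.}
The function $a_c$ tends to infinity as $\rho\to0,2,3,\dots$, so it takes every value above its infimum. We discard three null sets of amplitudes.

First, by Sard's theorem we may assume that $a$ is a regular value of $a_c$.

Second, almost every $\rho_0$ satisfies $\|k\rho_0\|\ge c_0k^{-5/4}$ for all $k\ge1$ and some $c_0>0$. A smooth function maps null sets to null sets, so we may assume this for a root $\rho_0$ of $a_c(\rho_0)=a$.

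Third, fix a compact interval of positive $\rho$ that contains no integer. For $p/q$ in it, consider the $a\in(a_c,2a_c]$ for which the fractional part of $q\ell$ is at most $q^{-3}$. By the last bound in (\ref{arc}), these form a set of measure $O(q^{-3})$. There are $O(q)$ numerators for each $q$, so the measures have a finite sum. By the Borel--Cantelli lemma we may assume that $a$ lies in only finitely many of these sets, for every such interval with rational endpoints.

Now let $\rho$ satisfy (\ref{near}) with $q_0$ large. Then $a_c(\rho)<a<2a_c(\rho)$, and $\ell=O((\log q)^{-3/2})$ by (\ref{arc}). Hence
$$
c_0\tau^{-5/4}\le\|\tau\rho_0\|\le O\big((\log q)^{-3/2}\big)+\tau(\log q)^{-3},
$$
which gives $\tau\ge c_1(\log q)^{6/5}$ for some $c_1>0$. Thus $\nu$ decays faster than any power of $q$, and (\ref{arc}) yields $q(\ell-\ell_\nu)<q^{-3}$. The fractional part of $q\ell$ exceeds $q^{-3}$, so (\ref{criterion}) holds.

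Finally, for large $q$ condition (\ref{near}) describes an interval of length $(\log q)^{-3}$ on one side of $\rho_0$. By inclusion--exclusion over the prime divisors of $q$, it contains $q^{1-o(1)}$ reduced fractions with denominator $q$. \qed

\medskip

The next theorem removes the restriction to the end of a plateau. In return it needs an amplitude that grows with $q$.

\begin{theorem}\label{th3}
Assume (\ref{D}) and $g_0>0$. Let $\rho=p/q$ be reduced with $q\ge2$, put $Q=qg_0$, and suppose that
\begin{equation}\label{large}
a>\frac{\pi Q\,|1-\rho^2|}{2\rho\sin^2(\pi/q)}.
\end{equation}
Let $\chi=C\log(2+Q)$, where $C$ is a large constant that depends only on $D$. Then $\T(\rho)$ covers the first of the intervals
$$
\Big(\frac{\sqrt Q+\chi}q,\ \frac{\sqrt{2Q}-\chi}q\Big),\qquad
\Big[\frac{\sqrt Q-\chi}q,\ \frac{\sqrt{2Q}+\chi}q\Big]
$$
and lies in the second for small $\eps$. In particular, its width in $\Omega$ is of exact order $\sqrt\eps$ once $qg_0$ exceeds a constant that depends only on $D$.
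\end{theorem}

\noindent{\bf Proof of Theorem~\ref{th3}.}

\step{1}{At most two crests in every $q$ contain spikes.}
Along a frozen orbit,
$$
G(\theta_k)=g_0+\gamma_k-\gamma_{k-1},\qquad \gamma_k=-\frac{a\Gamma(\rho)}{2\sin\pi\rho}\,\sin(\theta_k+\pi\rho).
$$
The $\gamma_k$ are the values at $q$ equally spaced points of a sinusoid of amplitude $B=a\rho/(\pi|1-\rho^2|)$. Condition (\ref{large}) says that $2B\sin^2(\pi/q)>Q$.

By (\ref{B}), $E_k\le\gamma_k-\gamma_i+(k-i)g_0$ for all $i<k$. Taking the last $i<k$ at which $\gamma_i$ is maximal, we see that $N_k=0$ if $\gamma_k<\max_i\gamma_i-Q$. For $q\ge3$, the largest and third largest of the $q$ values differ by
$$
B\cos u-B\cos(u+2\pi/q)\ge2B\sin^2(\pi/q)>Q,
$$
where $u\in[0,\pi/q]$ is the distance from the top of the sinusoid to the nearest point. So spikes occur only at the two residues modulo $q$ whose points are on either side of the top.

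\step{2}{Counting the spikes.}
Let $G_1$ be the total gain from a crest of the second residue to the next crest of the first. The gain back to the second is $G_2=Q-G_1$.

If $G_1,G_2\ge0$, the argument for (\ref{floor}), applied over a full period, gives $z\ge-D$ at both residues. By (\ref{count}) and (\ref{sqrt}), each period then has
$$
\sqrt{G_1}+\sqrt{Q-G_1}+O(\log(2+Q))
$$
spikes. If one of the gains is negative, the residue it leads to has no spikes. The other residue then receives the gain $Q$ per period and has $\sqrt Q+O(\log(2+Q))$ spikes. In both cases the main term lies in $[\sqrt Q,\sqrt{2Q}]$.

\step{3}{Both extremes occur.}
Vary $\psi$ so that the top of the sinusoid moves from the first of the two points to the second. The difference of the two values of $\gamma$ goes from above $Q$ to below $-Q$. The gain $G_1$ is this difference plus a constant in $(0,Q)$, so it passes through both $Q$ and $Q/2$. These values give the main terms $\sqrt Q$ and $\sqrt{2Q}$. Lemma~\ref{barrier} completes the proof. \qed

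\section{Results}

\subsection{A neuron with one spike per oscillation}

We evaluate Theorem~\ref{th1} for the main example of \citet{MBH}:
$$
k_1=0.18,\quad k_2=-1,\quad m_1=0.645,\quad m_2=-0.35,\quad m=0.3,\quad\bar h=-1,\quad\bar v=-2,\quad v_{th}=1.
$$
Here $D\approx22.22$, $g_0\approx24.27$ and $a\approx82.28A$. The numbers $e_1,\dots,e_4$ are approximately $32.65$, $70.69$, $113.19$ and $159.68$. One unit of $\delta$ corresponds to about $0.0286\sqrt\eps$ in $\Omega$. Part (b) gives the following table.

\begin{center}
\begin{tabular}{ll}
\hline
amplitude & 1:1 tongue as $\eps\to0$\\
\hline
$0<A\le0.024$ & within $O(\eta)$ of $\delta=1$\\
$0.38\le A\le0.56$ & edges $0$ and $2$\\
$0.84\le A\le1.08$ & edges $0$ and $3$\\
$1.36\le A\le1.64$ & edges $0$ and $4$\\
\hline
\end{tabular}
\end{center}

At $A=1$, for instance, the neuron follows a slow rhythm ($0<\delta<1$) by leaving some peaks without a spike. It follows a fast rhythm ($1<\delta<3$) by firing bursts. A ten percent decrease of $A$ leaves both edges unchanged at leading order. Theorem~\ref{th3} also applies to this neuron. Theorem~\ref{th2} concerns a more unstable focus, with $g_0$ just below one of the $e_n$.

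\subsection{A damped resonator}

Theorem~\ref{th1} does not require an unstable focus. Let $g_0<0$ and $a>D-g_0$. Then the 1:1 tongue covers at least $(0,1)$. If $m=0$ and $\delta\in(0,1)$ is fixed, the linear system (\ref{flow}) also has an attracting periodic solution of amplitude $O(\sqrt\eps)$, far below the threshold. A silent state and an entrained firing state therefore coexist. The drive is too weak to make a resting neuron fire, but it can keep an active one firing indefinitely.

\subsection{A rhythm of fluctuating frequency}

Replace $\Omega t$ by a phase $\theta(t)$ with $\dot\theta=\rho\omega(1+\eta\delta(t)/2\pi)$. Let $\delta(t)$ be any measurable function with values in a compact subset of an interval that we showed to be covered in Theorem~\ref{th1}(b), \ref{th2} or \ref{th3}. Then (\ref{limit}) is unchanged, and (\ref{phase}) holds with $\delta$ replaced by its mean $\delta_k$ over the $k$th oscillation. The proof of Lemma~\ref{barrier}(a) uses only upper and lower bounds on $\delta$. So $\theta-\rho\varphi$ stays bounded for an open set of initial data, however fast the frequency fluctuates within the band. For these solutions the long-time mean of $N_k-\delta_k$ is $O(\eta)$.

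\section{Discussion}

In this model one reset rule serves both kinds of spike timing. It holds the amplitude near the threshold, so that spikes stay at the peaks of the cell's own oscillation. It also advances the phase by a nearly fixed step, so that the cell can keep up with an external rhythm. By (\ref{phase}), the phase difference accumulates the error between the detuning and the spike count, and the drive feeds this error back into the amplitude. This is the principle of a sigma-delta modulator \citep{Feely}. It explains why the firing rate of a locked neuron is set, at leading order, by the frequency of the input and not by its strength.

In the setting of Theorem~\ref{th2}, the drive phase rotates by one angle on an arc and by a slightly different angle elsewhere. This resembles the double rotations of \citet{Suzuki}, although we use no results about them. The factor $1/q$ arises because the number of $q$ equally spaced points in an arc changes by one as the points rotate.

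The results have several limits. They are asymptotic, and we have not tested them by simulation. For the last three rows of the table, the neglected terms of order $\eps A$ are not small against $0.0286\sqrt\eps$ at the value $\eps=0.08$ used in many simulations of \citet{MBH}. In Theorems~\ref{th2} and \ref{th3} the required smallness of $\eps$ depends on $p/q$, so we do not claim that infinitely many tongues are wide at one fixed $\eps$. When $g_0\pm a$ falls between two plateaus, Theorem~\ref{th1}(b) leaves an uncertainty of one unit of $\delta$ in the corresponding edge. Finally, we do not treat $D\le1$ or $\bar h>0$, and we do not determine whether the spike pattern of a locked solution is periodic.

\appendix
\section{Proofs of lemmas}

\noindent{\bf Proof of Lemma~\ref{turn}.}
Between spikes, (\ref{scaled}) gives
\begin{equation}\label{Eprime}
E'=2(\mu_1x^2+\mu_2y^2+\mu x^3)+\frac a\pi\,x\cos\theta,
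\end{equation}
and $\varphi'=1+O(\eta^2)$ for $1/2\le r\le2$. Let $C_0$ bound $|E'|$ for $r\le2$, and put $M=4\pi C_0+1$. We first argue on a time interval on which $E\le M$.

At a spike we have $x=1$ and $x'\ge0$. Hence $E=y^2/\eta^2\ge0$ and $-O(\eta^2)\le y\le\eta\sqrt M$. So the spike is within phase $O(\eta)$ of $2\pi\mathbb Z$, and $y/\eta=\sqrt E+O(\eta)$. The energy after the spike is
\begin{equation}\label{jump}
(y/\eta-1)^2-D+\eta^2D^2/4=S(E)+O(\eta)\le E-(D-1)/2.
\end{equation}
The phase increases by
\begin{equation}\label{advance}
\arctan y-\arctan\frac{y-\eta}{1-\eta^2D/2}=\eta+O(\eta^3).
\end{equation}

Whenever $\varphi$ passes a multiple of $2\pi$, the energy is nonpositive. Indeed, if this happens along the flow, then $r=x\le1$. If it happens in a jump, then $0\le y\le\eta$, and the new energy is at most $1-D+O(\eta^2)<0$.

A time interval on which $E>0$ therefore lasts at most $4\pi$. It begins at $E=0$, and spikes only lower $E$, so $E\le4\pi C_0<M$. Thus the bound $E\le M$ is never violated. Each reset moves $x$ a fixed distance below the threshold, so spikes do not accumulate and the solution exists for all later times.

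A crest lasts $O(\sqrt\eta)$, and during it the flow changes $E$ by $O(\sqrt\eta)$ in total. It contains a moment with $E\le0$, so $z_k\le O(\sqrt\eta)$. By (\ref{jump}), $N_k=O(1)$. Between consecutive troughs $\varphi$ increases by $2\pi$, of which $\eta N_k+O(\eta^3)$ comes from jumps. This proves (\ref{time}). There are no spikes between crests, so $E_k-z_{k-1}=O(1)$.

Now let $\delta$ and $z_{k-1}$ be bounded, and measure $s$ from the trough before crest $k$. Between the two crests,
$$
x=-\cos s+O(\eta^2),\qquad y=\sin s+O(\eta^2),\qquad\theta=\theta_k+\rho s+O(\eta).
$$
Integration of (\ref{Eprime}) gives
$$
E_k-z_{k-1}=2\pi(\mu_1+\mu_2)-\frac a\pi\int_{-\pi}^{\pi}\cos s\,\cos(\theta_k+\rho s)\,ds+O(\sqrt\eta)=G(\theta_k)+O(\sqrt\eta).
$$

If $N_k=0$, then $z_k=E_k+o(1)$. Otherwise let $E^{(1)},\dots,E^{(N_k)}\ge0$ be the energies just before the spikes. By (\ref{jump}),
$$
E^{(1)}=E_k+o(1),\qquad E^{(j+1)}=S(E^{(j)})+o(1),\qquad z_k=S(E^{(N_k)})+o(1).
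$$
All these quantities are bounded, $S$ is continuous, and $z_k\le o(1)$. So every limit point of $(E_k,N_k,z_k)$ as $\eps\to0$, along any sequence of solutions and crests, lies in $\mathcal B$. This proves (\ref{limit}). \qed

\bigskip

\noindent{\bf Proof of Lemma~\ref{barrier}.}
We may take $\delta$ bounded. In (b) this follows from Step 1 of the proof of Theorem~\ref{th1}, which uses only Lemma~\ref{turn}. By (\ref{phase}), $\psi_k$ moves by $O(\eta)$ over any fixed number of crests.

\step{1}{A lower bound on the energy.}
Put $H=\max|G|+1$ and $L=D+qH$. Suppose that $z_k\ge-L$ and that $\psi_k$ lies in a fixed set on which $\bar G$ has a positive lower bound. We claim that, for small $\eps$, $z_{k+q}\ge-L$ and $z_j\ge-2L$ for $k\le j\le k+q$.

By (\ref{limit}) and (\ref{B}), $z_{j+1}\ge\min(z_j-H,-D-1)$, which gives the second assertion. If the $q$ crests contain no spike, then $z_{k+q}=z_k+q\bar G(\psi_k)+o(1)>z_k$. If one of them does, then $z\ge-D-1$ after it, and $z_{k+q}\ge-D-1-(q-1)H\ge-L$. This proves the claim. Since $z_k\le o(1)$, it also shows that firing cannot stop while $\psi_k$ stays in the set.

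\step{2}{Transfer of rates to the full system.}
Let $R$ be an upper rate at $\psi_*$, with block length $K$. We claim that there are $K_0$ and $\sigma>0$ such that, for small $\eps$,
\begin{equation}\label{block}
N_{k+1}+\dots+N_{k+K}\le RK
\end{equation}
whenever $q$ divides $k$, $|\psi_k-\psi_*|\le\sigma$ modulo $2\pi$, and $z_j\ge-2L$ for $|j-k|\le K_0$.

Otherwise take counterexamples with $\eps\to0$, $\sigma\to0$ and $K_0\to\infty$, and shift the index $k$ to $0$. By (\ref{limit}), a diagonal subsequence converges to a frozen orbit at $\psi_*$. The spike counts are integers, so this orbit also violates (\ref{block}), a contradiction. Lower rates transfer in the same way.

\step{3}{Proof of (a).}
Any multiple of an admissible block length is admissible, so we use the same $K$ at $\psi_-$ and $\psi_+$. Choose $K_0$, a multiple of $q$, and $\sigma$ as in Step 2 for both points. Decrease $\sigma$ so that $\bar G>0$ on $[\psi_--2\sigma,\psi_++2\sigma]$.

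Consider a solution with $z_0\ge-L$ and $\psi_1\in[\psi_-,\psi_+]$. This holds for all initial data near $\varphi=0$, $E=-1$, $\theta=\pi\rho+(\psi_-+\psi_+)/2$. Cut the crests after $K_0$ into blocks of length $K$, and let $\delta$ lie in a compact subset of $(\alpha,\beta)$. As long as $\psi_k$ has stayed in $[\psi_--\sigma,\psi_++\sigma]$, Step 1 supplies the energy bound needed in Step 2.

Over a block that starts within $\sigma$ of $\psi_-$, formulas (\ref{phase}) and (\ref{block}) show that $\psi$ increases by at least $\rho\eta K(\delta-\alpha-O(\eta))>0$. Likewise it decreases over a block that starts within $\sigma$ of $\psi_+$. Over the first $K_0$ crests, and within any block, it moves by $O(\eta)$. So $\psi_k$ never leaves $[\psi_--\sigma,\psi_++\sigma]$, and by Step 1 the solution is locked.

Suppose now that $\bar G>0$ everywhere, and take any solution that fires. Give a crest with a spike the index $0$, so that $z_0\ge-L$. Translate $\psi_-$ and $\psi_+$ by multiples of $2\pi$ so that they enclose $\psi_1$. The same argument applies with the same constants.

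\step{4}{Proof of (b).}
A locked solution fires, so by Step 1 it has $z_k\ge-2L$ for all large $k$. Cover the circle by finitely many of the neighborhoods that Step 2 gives for the upper rate $\beta$. For small $\eps$, the late crests can then be cut into consecutive blocks of bounded length, each with mean spike count at most $\beta$. By (\ref{rate}), $\delta\le\beta+O(\eta)$. The bound $\delta\ge\alpha-O(\eta)$ follows in the same way. \qed

\bigskip

\noindent{\bf Proof of Lemma~\ref{long}.}
Now $\eta=o(\xi)$ and $E=(r^2-1)/\xi^2$. Between spikes and for $1/2\le r\le2$,
$$
E'=\pi^{-1}x\cos\theta+o(1),\qquad x'=y+O(\xi^2),\qquad\varphi'=1+O(\xi^2).
$$
While $E$ is bounded above, spikes occur with $-O(\xi^2)\le y\le O(\xi)$. By the left side of (\ref{advance}), each advances the phase by $\eta(1+O(\xi^2))$. After a spike,
$$
\xi^2E=(y-\eta)^2-\eta^2D+\eta^4D^2/4.
$$
So a spike with $y\ge0$ lowers $E$, a spike with $y<0$ leaves $E=o(1)$, and every spike leaves $E\ge-o(1)$.

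As in Lemma~\ref{turn}, $E\le0$ whenever $\varphi$ passes a multiple of $2\pi$. The same argument gives the upper bound on $E$, global existence, and $z_k\le o(1)$. The flow changes $E$ by $o(1)$ during a crest. A crest without spikes therefore has $z_k=E_k+o(1)$, and a crest with spikes has $E_k\ge-o(1)$ and $z_k=o(1)$. In both cases $z_k=\min(E_k,0)+o(1)$.

It remains to count the spikes. Put $Y=\sqrt{\max(E_k,0)}$. If the crest has no spike, then $Y=o(1)$. Otherwise the first spike occurs at $y=\xi(Y+o(1))$. During a crest $y$ decreases along the flow, and each spike lowers it by $\eta$. Hence $\eta N_k\le\xi(Y+o(1))$.

For the opposite bound fix $\zeta>0$. After a spike with $y\ge\zeta\xi$ we have $x'\ge\zeta\xi/2$ until the threshold is reached again, which takes time at most $\eta^2D/(\zeta\xi)=o(\eta)$. So another spike follows, at a value of $y$ that is lower by $\eta(1+o(1))$. Hence $\eta N_k\ge\xi(Y-\zeta-o(1))$. As $\zeta$ is arbitrary, $\eta N_k=\xi(Y+o(1))$, which gives the formula for $\theta_{k+1}-\theta_k$. The statements about $E_k-z_{k-1}$ follow by integrating $E'$ between crests, as in Lemma~\ref{turn}. \qed

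\end{document}
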